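# NON-UNIQUENESS AND SHARP INSTABILITY IN RECOVERING A CONVEX MULTIOBJECTIVE PROBLEM FROM ITS QUASI WEAK PARETO SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A convex function that is bounded below is determined, up to a constant, by its sets of $\epsilon$-quasi minimizers. We show that the analogue for two objectives is false, even if the values on the weak Pareto set are prescribed. Two different convex Lipschitz problems on a polytope in $\mathbb R^4$ can have the same $\epsilon$-quasi weak Pareto solutions for every tolerance vector $\epsilon$, and the same values at every weak Pareto solution. We also find the exact order of this instability. Take two problems on a closed convex set, with convex, $L$-Lipschitz objectives that are bounded below, and with the same quasi weak Pareto sets. Their difference is at most $K$ times its supremum over the solutions of tolerance $(r,\dots,r)$. For at least two objectives and four variables, the best $K$ is $\exp(\Theta(L^2/r^2))$ as $r/L\to0$.

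**KEYWORDS:** Multiobjective optimization; $\epsilon$-quasi weak Pareto solution; Slope; Determination of convex functions; Exponential instability.

**AMS Subject Classification:** 90C29, 90C25, 49J52.

## 1. Introduction

Numerical methods for problems with conflicting objectives seldom return exact solutions. It is therefore useful to know what information the approximate solutions carry.

For $a,b\in\mathbb R^m$, write $a\preceq b$ if $a_i\le b_i$ for all $i$, and $a\prec b$ if all these inequalities are strict. We consider the problem

$$\min_{x\in C}F(x),\qquad F=(f_1,\dots,f_m),\tag{1.1}$$

where $C\subset\mathbb R^n$ is nonempty, closed and convex. For $\epsilon\in\mathbb R^m_+$, its set of *$\epsilon$-quasi weak Pareto solutions* is

$$Q_\epsilon(F):=\{x\in C:\ \text{no } y\in C \text{ satisfies } F(y)+\|y-x\|\,\epsilon\prec F(x)\}.$$

For a number $r\ge0$ we abbreviate $Q_{(r,\dots,r)}$ to $Q_r$. Thus $Q_0$ is the weak Pareto set.

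In 2016, Chuong and Kim [6] studied optimality conditions for such solutions. In 2020, Amir and Petrot [2] used them as the acceptance test in an inexact version of the proximal point method of Bento et al. [3]. Their test assigns a separate tolerance to each objective. This suggests an inverse question: *how much of $F$ is recorded by the family $\{Q_\epsilon(F)\}_{\epsilon\in\mathbb R^m_+}$?*

For $m=1$, the sets $Q_\epsilon$ are the sublevel sets of the global slope, and the answer is known. In 2018, Boulmezaoud, Cieutat and Daniilidis [4] proved that a $C^2$ convex function bounded below is determined, up to a constant, by the norm of its gradient. In 2021, Pérez-Aros, Salas and Vilches [14] removed the smoothness assumption. In 2022, Daniilidis and Salas [9] showed that a continuous coercive function with finite local slope is determined by that slope and its critical values. Thibault and Zagrodny [15] then treated global slopes, and Daniilidis and Drusvyatskiy [7] proved stability estimates for convex functions. See also [8, 12]. In the multiobjective setting, Gebken and Peitz [11] construct objectives with prescribed Pareto critical points, which is a different inverse problem.

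For $m\ge2$, the sets $Q_\epsilon$ record only displacements that improve all objectives, and at a point of $Q_0$ there are none. In view of [9], one expects the family $\{Q_\epsilon\}$, together with the values on $Q_0$, to determine a convex $F$. Our aim is to disprove this and to measure the failure.

Throughout, the objectives are convex, $L$-Lipschitz and bounded below on $C$, unless stated otherwise. In Theorem 4.1 we construct two different such problems, with $m=2$ and $n=4$, that have the same sets $Q_\epsilon$ and the same values on $Q_0$. Their difference can vanish on $Q_0$ to any prescribed finite order. Next, we consider the least $K$ such that

$$\sup_{C}\|F-G\|_\infty\le K\sup_{Q_r}\|F-G\|_\infty\tag{1.2}$$

for all pairs with the same sets $Q_\epsilon$. For one objective, $K=1$. Theorem 4.2 shows that, for $m\ge2$, $n\ge4$ and $0<r\le cL$,

$$2^{\,cL^2/r^2}\le K\le 3^{\,8L^2/r^2},$$

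where $c>0$ is an absolute constant.

## 2. Preliminaries

Let $\mathcal F_L(C)$ be the class of maps $F:C\to\mathbb R^m$ whose components are convex, $L$-Lipschitz and bounded below on $C$. Each component extends to a convex $L$-Lipschitz function on $\mathbb R^n$. Hence its directional derivative $f_i'(x;\cdot)$ is sublinear and $L$-Lipschitz. We use this derivative only on the tangent cone $T_C(x)$, where it does not depend on the extension.

We write $F\sim G$ if $Q_\epsilon(F)=Q_\epsilon(G)$ for all $\epsilon\in\mathbb R^m_+$, and we then omit the map from the notation $Q_\epsilon$. For $S\subset C$, put

$$\|F-G\|_S:=\sup_{x\in S}\max_i|f_i(x)-g_i(x)|.$$

Let $\Delta$ be the unit simplex of $\mathbb R^m$. For $w\in\Delta$, set $f_w:=\sum_iw_if_i$ and

$$s_F(x,w):=\min\{s\ge0:\ f_w(x)\le f_w(y)+s\|y-x\|\ \text{ for all }y\in C\},$$

$$\theta_F(x):=\min_{w\in\Delta}s_F(x,w).$$

The slope $s_F(x,w)$ is at most $L$. It is lower semicontinuous in $x$, and convex and continuous in $w$. It equals the least norm of a subgradient at $x$ of $f_w$ plus the indicator function of $C$ ([1], Proposition 1.4.4). For smooth unconstrained problems, $\theta_F$ is the usual measure of criticality of Fliege and Svaiter [10].

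We need three known results.

**Proposition 2.1.** ([5], Theorems 3.1 and 3.2) *Let $F\in\mathcal F_L(C)$, $w\in\Delta$ and $x\in C$. There is a Lipschitz curve $\gamma:[0,\infty)\to C$ with $\gamma(0)=x$ such that $s(t):=s_F(\gamma(t),w)$ is nonincreasing and, for almost every $t$,*

$$\|\gamma'(t)\|=s(t),\qquad (f_w\circ\gamma)'(t)=-s(t)^2 .$$

**Proposition 2.2.** [14] *Let two proper lower semicontinuous convex functions on $\mathbb R^n$ be bounded below. If their subdifferentials are at the same distance from $0$ at every point, then the functions differ by a constant.*

**Proposition 2.3.** (Cauchy–Kovalevskaya; [13], Chapter 3) *If $\Phi$ is real analytic near the origin, then the system $W_\zeta=\Phi(\zeta,\mathbf y,W,D_{\mathbf y}W)$ with $W(0,\mathbf y)=0$ has a real analytic solution near the origin.*

## 3. Optimality conditions

In this section we identify the first-order information contained in the sets $Q_\epsilon$. For $F\in\mathcal F_L(C)$ and $x\in C$, define the set of attainable rates of decrease

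$$A_F(x):=\{a\in\mathbb R^m:\ \text{for some } d\in T_C(x) \text{ with } \|d\|\le1,\ \ a_i\le-f_i'(x;d)\text{ for all }i\}.$$

This set is closed and convex, contains $0$, and contains every vector lying below one of its elements. The next proposition is the convex, primal form of the Fritz John conditions in [2, 6].

**Proposition 3.1.** *Let $F,G\in\mathcal F_L(C)$ and $x\in C$.*

(i) *$x\notin Q_\epsilon(F)$ if and only if $\epsilon\prec a$ for some $a\in A_F(x)$.*

(ii) *$s_F(x,w)=\max_{a\in A_F(x)}\langle w,a\rangle$ and $\theta_F(x)=\max_{a\in A_F(x)}\min_ia_i$. In particular, $Q_r(F)=\{\theta_F\le r\}$.*

(iii) *If $F\sim G$, then $\theta_F=\theta_G$, and $A_F(x)$ and $A_G(x)$ have the same elements $a\succ0$.*

*Proof.* (i) If $F(y)+\|y-x\|\epsilon\prec F(x)$, then convexity gives $-f_i'(x;d)>\epsilon_i$ for $d=(y-x)/\|y-x\|$ and all $i$. Conversely, suppose that these inequalities hold for some $d\in T_C(x)$ with $\|d\|\le1$. After a small perturbation, $d$ is a feasible direction. Then $y=x+td$ shows that $x\notin Q_\epsilon(F)$ when $t>0$ is small.

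(ii) The first formula follows from the monotonicity of convex difference quotients, and the second from the minimax theorem. The last claim then follows from (i).

(iii) The equality $\theta_F=\theta_G$ follows from (ii). Let $0\prec a\in A_F(x)$ and $0<t<1$. By (i), $x\notin Q_{ta}(F)=Q_{ta}(G)$, so $ta\in A_G(x)$. Let $t\to1$, and then exchange $F$ and $G$. □

From now on we write $\theta$ for the common function $\theta_F=\theta_G$ when $F\sim G$. The slope for a given weight $w$ need not be recorded by the sets $Q_\epsilon$. It is recorded when it is close enough to $\theta$.

**Proposition 3.2.** *Let $F,G\in\mathcal F_L(C)$ with $F\sim G$. Put $\theta=\theta(x)$ and $s=s_F(x,w)$. If $4L^2(s-\theta)<s\theta^2$, then $s_G(x,w)=s$.*

*Proof.* The hypothesis implies $s\ge\theta>0$. Choose $d,d^*\in T_C(x)$ in the unit ball with $-f_w'(x;d)=s$ and $-f_i'(x;d^*)\ge\theta$ for all $i$. By sublinearity,

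$$s+\theta\le-f_w'(x;d+d^*)\le s\|d+d^*\|.$$

The parallelogram law gives

$$\|d-d^*\|^2\le4-(1+\theta/s)^2\le4(1-\theta/s)<\theta^2/L^2 .$$

Hence $a_i:=-f_i'(x;d)\ge\theta-L\|d-d^*\|>0$ for all $i$. By Proposition 3.1(iii), $a\in A_G(x)$, so $s_G(x,w)\ge\langle w,a\rangle=s$.

Now let $b\in A_G(x)$. For small $t>0$, the point $a+t(b-a)$ of $A_G(x)$ is positive, so it belongs to $A_F(x)$. Therefore $\langle w,b\rangle\le s$. □

Suppose next that, near $x$, each $f_i$ is the restriction to $C$ of a $C^1$ function. Let $\Gamma=(\langle\nabla f_i(x),\nabla f_j(x)\rangle)_{i,j}$ be the Gram matrix. We call $v=\nabla f_w(x)$, with $w\in\Delta$, a *descent gradient* if $\langle\nabla f_i(x),v\rangle>0$ for all $i$.

**Proposition 3.3.** *Let $F\in\mathcal F_L(C)$ be $C^1$ near $x$ in this sense. Assume that $-v\in T_C(x)$ for every descent gradient $v$ at $x$. Then $x\notin Q_\epsilon(F)$ if and only if*

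$$\sqrt{w^T\Gamma w}\;\epsilon\prec\Gamma w\quad\text{for some }w\in\Delta.\tag{3.1}$$

*Proof.* If (3.1) holds, then $v=\nabla f_w(x)$ is a descent gradient. The direction $d=-v/\|v\|$ lies in $T_C(x)$ and satisfies $-f_i'(x;d)>\epsilon_i$ for all $i$. Proposition 3.1(i) applies.

Conversely, let $\|d\|\le1$ and $\langle\nabla f_i(x),-d\rangle>\epsilon_i$ for all $i$. Let $v$ be the projection of $-d$ onto the convex cone generated by the gradients. Then $\|v\|\le1$ and

$$\langle\nabla f_i(x),v\rangle\ge\langle\nabla f_i(x),-d\rangle>\epsilon_i\|v\|.$$

So $v$ is a positive multiple of some $\nabla f_w(x)$, and this $w$ satisfies (3.1). □

## 4. Recovery of the objective mapping

### 4.1. Construction

Proposition 3.3 suggests looking for two maps with the same Gram matrices, on a set whose boundary never blocks a descent gradient. We write the maps as $S+\kappa H$ and $S-\kappa H$. Equality of the Gram matrices then becomes a linear condition on $H$, as in the classical passage between isometric surfaces and infinitesimal bendings.

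We will reduce this condition to a system for two functions $V,R$ of the variables $(\xi,\eta)$ and a parameter $\tau$. Put

$$\alpha:=V_\xi+\tau(2V-\xi V_\xi-\eta V_\eta),\qquad \beta:=R+R_\xi+\tau(R-\xi R_\xi-\eta R_\eta),$$

$$E_1:=\eta-R_\xi+V_\eta+(1-\tau)\eta\alpha,\qquad E_2:=V_\xi(R_\xi-\eta)+V_\eta R_\eta+\alpha\beta .$$

**Proposition 4.1.** *There are functions $V,R$, real analytic in $(\xi,\eta,\tau)$ near the origin, such that $E_1=E_2=0$ and*

$$V(\xi,\eta,0)=\xi+\tfrac12(\xi^2+\eta^2)+O(|\xi|^3+|\eta|^3).$$

*Proof.* Let $V^0=\xi+\frac12(\xi^2+\eta^2)$ and $R^0=-\frac52\eta+3\xi\eta$. For this pair and $\tau=0$, substitution gives

$$E_1=\xi\eta,\qquad E_2=\tfrac{17}2\xi\eta+3\xi^2\eta.\tag{4.1}$$

Take $W=(V-V^0,R-R^0)$ as the unknown, and use the coordinates $\zeta=\xi+\eta$, $\eta$, $\tau$. The old derivatives $\partial_\xi$ and $\partial_\eta$ become $\partial_\zeta$ and $\partial_\zeta+\partial_\eta$. At the origin, with $W$ and its first derivatives equal to zero, the Jacobian of $(E_1,E_2)$ with respect to $W_\zeta$ is

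$$\begin{pmatrix}1&-1\\-5/2&2\end{pmatrix},$$

which is invertible. By the analytic implicit function theorem, the system takes the form

$$W_\zeta=\Phi(\zeta,\eta,\tau,W,W_\eta).$$

By (4.1), $\Phi(\zeta,\eta,0,0,0)=O(\zeta^2+\eta^2)$. Proposition 2.3 provides an analytic solution with $W=0$ on $\{\zeta=0\}$.

Now set $\tau=0$. On $\{\zeta=0\}$ we have $W=W_\eta=W_{\eta\eta}=0$ and $W_\zeta=O(\eta^2)$. Hence $W_\zeta=W_{\zeta\eta}=0$ at the origin. Differentiating the equation in $\zeta$ shows that $W_{\zeta\zeta}=0$ there as well. Thus $W$ vanishes to third order. □

Fix these functions $V,R$. Let $\rho\in(0,\frac12]$ be a small absolute constant, and let $0<\tau\le\rho^2$ and $N:=1/\tau$. Until the end of Section 4.2, the constants in $O(\cdot)$ are independent of $\rho$ and $\tau$. For $|\xi|,|\eta|\le\rho$, Proposition 4.1 gives

$$V_\xi=1+\xi+O(\rho^2),\qquad \alpha=1+\xi+O(\rho^2),\qquad V_\eta=\eta+O(\rho^2).\tag{4.2}$$

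In Sections 4.1 and 4.2, points of $\mathbb R^4$ are written $(t,x,y,z)$. Define the polytope

$$C:=\{\,|z-x|\le\rho\tau z,\quad |y|\le\rho\tau z,\quad \sqrt\tau\,|t|+2z\le2\rho^2\,\}.$$

On $C$ we have $0\le z\le\rho^2$. The set $P:=C\cap\{z=0\}$ is a segment of the $t$-axis. On $C\setminus P$, put

$$\xi:=\frac{z-x}{\tau z},\qquad \eta:=\frac y{\tau z},$$

so that $|\xi|,|\eta|\le\rho$. Define

$$u:=x+\sqrt\tau\,t,\qquad q:=\tfrac12x^2+\tau^2z^2V,\qquad k:=z^N\eta,\qquad p:=xk+\tau z^{N+1}R,$$

where $V,R$ are evaluated at $(\xi,\eta,\tau)$. Set $q=k=p=0$ on $P$. These functions are continuous on $C$. Finally, for $\kappa\in\mathbb R$, let

$$F_\kappa:=\big(q+u+\kappa(p+k),\ \ q-u+\kappa(p-k)\big).$$

**Proposition 4.2.** *The maps $F_\kappa$ and $F_{-\kappa}$ have the same Gram matrix at every point of $C\setminus P$.*

*Proof.* The functions $q,k,p$ do not depend on $t$, and $k=yz^{N-1}/\tau$ does not depend on $x$. We have

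$$\tau z\,d\xi=(1-\tau\xi)\,dz-dx,\qquad \tau z\,d\eta=dy-\tau\eta\,dz.\tag{4.3}$$

Hence, in the coordinates $(x,y,z)$,

$$\nabla q=(x,0,0)+\tau z\,\mathbf a,\qquad \nabla k=\tau^{-1}z^{N-1}\mathbf c,\qquad \nabla p=x\nabla k+z^N\mathbf b,\tag{4.4}$$

where

$$\mathbf a=(-V_\xi,\,V_\eta,\,\alpha),\qquad \mathbf b=(\eta-R_\xi,\,R_\eta,\,\beta),\qquad \mathbf c=(0,\,1,\,(1-\tau)\eta).$$

Observe that $E_1=\mathbf b_1+\langle\mathbf a,\mathbf c\rangle$ and $E_2=\langle\mathbf a,\mathbf b\rangle$. Therefore

$$\langle\nabla u,\nabla k\rangle=0,$$

$$\langle\nabla u,\nabla p\rangle+\langle\nabla q,\nabla k\rangle=z^NE_1=0,$$

$$\langle\nabla q,\nabla p\rangle=xz^NE_1+\tau z^{N+1}E_2=0 .$$

So $\nabla(q+\omega u)$ is orthogonal to $\nabla(p+\omega k)$ for every real $\omega$.

For $w\in\Delta$ and $\omega=w_1-w_2$, we have

$$\langle w,F_\kappa\rangle=q+\omega u+\kappa(p+\omega k).$$

By the orthogonality, the squared norm of its gradient is an even function of $\kappa$. This squared norm is $w^T\Gamma w$, and a quadratic form is determined by its values on $\Delta$. □

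### 4.2. Non-uniqueness

The functions $k$ and $p$ are positively homogeneous in $(x,y,z)$, of degrees $N\ge4$ and $N+1$. We may therefore fix $\kappa_0>0$, depending on $\tau$, such that on $C\setminus P$

$$\kappa_0(\|\nabla k\|+\|\nabla p\|)\le\tau^2z,\qquad \kappa_0(\|\nabla^2k\|+\|\nabla^2p\|)\le\tfrac14.\tag{4.5}$$

**Proposition 4.3.** *If $\rho$ is small enough, the following hold for all $0<\tau\le\rho^2$ and $\kappa=\pm\kappa_0$.*

(i) *$F_\kappa\in\mathcal F_2(C)$ and $P\subset Q_0(F_\kappa)$.*

(ii) *At each point of $C\setminus P$, every descent gradient $v$ of $F_\kappa$ has $-v$ in the tangent cone of $C$.*

(iii) *$\theta_{F_\kappa}\ge\frac12\sqrt\tau\,z$ on $C$.*

*Proof.* (i) Proposition 4.1 gives $\mathbf a_\xi=(-1,0,1)+O(\rho)$ and $\mathbf a_\eta=(0,1,0)+O(\rho)$. By (4.3) and (4.4), the Hessian of $q$ in $(x,y,z)$ is the quadratic form

$$dx^2+(dz-dx)^2+dy^2+O(\rho).$$

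The least eigenvalue of the main term is $(3-\sqrt5)/2>1/3$. Since $u$ is linear, (4.5) shows that both components of $F_\kappa$ are convex on $C\setminus P$. By continuity they are convex on $C$. Their gradients have norm at most $\sqrt{1+\tau}+O(z)\le2$.

The sum of the two components is $2(q+\kappa p)=x^2+O(\tau^2z^2)$. Since $x=z(1-\tau\xi)$, this sum is nonnegative on $C$, and it vanishes on $P$. Thus every point of $P$ is a weak Pareto solution.

(ii) Put $X=q+\kappa p$ and $U=u+\kappa k$, so that $F_\kappa=(X+U,X-U)$. A convex combination of the two gradients has the form $v=\nabla X+\omega\nabla U$ with $|\omega|\le1$. By (4.2), (4.4) and (4.5), its coordinates satisfy

$$\begin{aligned}v_t&=\sqrt\tau\,\omega,& v_x&=z+\omega+O(\tau z),\\ v_y&=\tau z\,(\eta+O(\rho^2)),& v_z&=\tau z\,(1+\xi+O(\rho^2)).\end{aligned}\tag{4.6}$$

The vector $v$ is a descent gradient exactly when $|\langle\nabla U,v\rangle|<\langle\nabla X,v\rangle$. Here

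$$\langle\nabla X,v\rangle=O(z)|v_x|+O(\tau^2z^2),$$

$$\langle\nabla U,v\rangle=\tau\omega+v_x+O(\tau^3z^2)=(1+\tau)v_x-\tau z+O(\tau^2z).$$

Since $z,\tau\le\rho^2$, a descent gradient satisfies $|v_x-\tau z|\le O(\rho^2)(|v_x|+\tau z)$. Together with (4.6), this yields

$$v_x=\tau z\,(1+O(\rho^2)),\qquad v_t=-\sqrt\tau\,z\,(1+O(\rho^2)).\tag{4.7}$$

We now check that $\langle\nabla\ell,v\rangle>0$ for every active constraint $\ell\le0$ of $C$.

- The constraint $\ell=\pm(z-x)-\rho\tau z$ is active when $\xi=\pm\rho$. Then $\langle\nabla\ell,v\rangle=\pm(v_z-v_x)-\rho\tau v_z=\tau z(\rho+O(\rho^2))$.
- The constraint $\ell=\pm y-\rho\tau z$ is active when $\eta=\pm\rho$. Then $\langle\nabla\ell,v\rangle=\pm v_y-\rho\tau v_z=\tau z(\rho+O(\rho^2))$.
- For $\ell=\pm\sqrt\tau\,t+2z-2\rho^2$, we have $\langle\nabla\ell,v\rangle=\tau z(2\mp1+O(\rho))$.

All these quantities are positive when $\rho$ is small. This proves (ii).

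(iii) The claim is trivial on $P$. At a point of $C\setminus P$, let $v$ be the convex combination of the two gradients with least norm. By (4.6), $v_z>0$, so $v\ne0$. Its inner product with each gradient is at least $\|v\|^2$, so $v$ is a descent gradient. By (ii), the direction $-v/\|v\|$ is tangent to $C$, and both objectives decrease along it at rate at least $\|v\|$. Proposition 3.1(ii) and (4.7) give

$$\theta_{F_\kappa}\ge\|v\|\ge|v_t|\ge\tfrac12\sqrt\tau\,z.\qquad\square$$

**Theorem 4.1.** *There is an absolute constant $\rho\in(0,\frac12]$ with the following property. For every $N\ge\rho^{-2}$, there are a polytope $C\subset\mathbb R^4$ and maps $F,G\in\mathcal F_2(C)$, with two objectives each, such that:*

(i) *$Q_\epsilon(F)=Q_\epsilon(G)$ for every $\epsilon\in\mathbb R^2_+$;*

(ii) *$F\neq G$, although $F=G$ on the weak Pareto set $Q_0$, which is a segment, and $\|F-G\|_\infty\le M\operatorname{dist}(\cdot,Q_0)^N$ on $C$ for some $M$;*

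(iii) *$\|F-G\|_{Q_r}\le2^{-N}\|F-G\|_C$ for $r=\rho^2/(4\sqrt N)$.*

*Proof.* Take $\tau=1/N$, $F=F_{\kappa_0}$ and $G=F_{-\kappa_0}$.

By Proposition 4.3(i), the points of $P$ belong to $Q_\epsilon(F)$ and to $Q_\epsilon(G)$ for every $\epsilon$. At the other points, Propositions 3.3 and 4.3(ii) show that membership depends only on the Gram matrix. The Gram matrices agree by Proposition 4.2. This proves (i).

By Proposition 4.3(i) and (iii), $Q_0=P$. Moreover,

$$\|F-G\|_\infty=2\kappa_0(|p|+|k|).$$

This is nonzero wherever $y\ne0$, and it is at most a constant times $z^N$. Since $z\le\operatorname{dist}(\cdot,P)$, we obtain (ii).

For the stated $r$, Proposition 4.3(iii) gives $Q_r\subset\{z\le\rho^2/2\}$. If $(t,x,y,z)\in Q_r$, then $(0,2x,2y,2z)\in C$. By homogeneity, the value of $|p|+|k|$ at the second point is at least $2^N$ times its value at the first. This proves (iii). □

### 4.3. Stability analysis

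We return to general $C$, $m$ and $n$, and show that the factor in Theorem 4.1(iii) has the worst possible order. Put $h_w:=f_w-g_w$.

As in [7, 14], we compare two functions along a descent curve of one of them. In the scalar case, that curve can be followed forever. Here it must be stopped as soon as Proposition 3.2 ceases to apply, and a new weight must be chosen. The exponential bound counts these changes of weight.

Given $F\sim G$, we call a pair $(x,w)\in C\times\Delta$ *$\sigma$-admissible* if $s_F(x,w)\le\sigma$ and $s_G(x,w)\le\sigma$.

**Proposition 4.4.** *Let $F,G\in\mathcal F_L(C)$ with $F\sim G$. Let $0<\sigma\le L$ and $\delta:=\sigma^3/(8L^2)$. If $(x,w)$ is $\sigma$-admissible, there is a $\sigma$-admissible pair $(y,w)$ with*

$$\theta(y)\le\sigma-\delta\qquad\text{and}\qquad|h_w(x)|\le|h_w(y)|.$$

*Proof.* If $\theta(x)\le\sigma-\delta$, take $y=x$. Otherwise, after exchanging $F$ and $G$ if necessary, assume that $h_w(x)\le0$. Let $\gamma$ and $s(t)\le\sigma$ be given by Proposition 2.1.

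While $\gamma(t)\notin Q_{\sigma-\delta}$, we have $s(t)\ge\theta(\gamma(t))>\sigma-\delta\ge7\sigma/8$. Since $f_w$ is bounded below and $Q_{\sigma-\delta}$ is closed, $\gamma$ first enters this set at a finite time $T>0$.

For $t<T$, writing $s=s(t)$ and $\theta=\theta(\gamma(t))$, we have

$$4L^2(s-\theta)<4L^2\delta=\sigma^3/2<(7\sigma/8)^3\le s\theta^2 .$$

Proposition 3.2 gives $s_G(\gamma(t),w)=s(t)$. Hence, for almost every $t<T$,

$$(g_w\circ\gamma)'(t)\ge-s(t)\|\gamma'(t)\|=(f_w\circ\gamma)'(t).$$

So $h_w\circ\gamma$ is nonincreasing on $[0,T]$, and $y=\gamma(T)$ satisfies $h_w(y)\le h_w(x)\le0$. The pair $(y,w)$ is $\sigma$-admissible, because both slopes are lower semicontinuous. □

Let $K_{m,n}(L,r)$ be the least constant for which (1.2) holds for all nonempty closed convex sets $C\subset\mathbb R^n$ and all $F,G\in\mathcal F_L(C)$ with $m$ objectives and $F\sim G$.

**Theorem 4.2.** *For all $m,n\ge1$ and $L,r>0$, we have $K_{1,n}(L,r)=1$ and*

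$$K_{m,n}(L,r)\le3^{\,8L^2/r^2}.$$

*There is an absolute constant $c>0$ such that, for $m\ge2$, $n\ge4$ and $0<r\le cL$,*

$$K_{m,n}(L,r)\ge2^{\,cL^2/r^2}.$$

*Proof.* If $m=1$, then $F\sim G$ means that the slopes agree, and $F-G$ is constant by Proposition 2.2. The set $Q_r$ is nonempty by Ekeland's principle. Thus $K_{1,n}(L,r)=1$.

*Upper bound.* Let $\mu:=\|F-G\|_{Q_r}$, and define

$$M(\sigma):=\max\big\{\mu,\ \sup\{|h_w(x)|:\ (x,w)\text{ is }\sigma\text{-admissible}\}\big\}\in[0,\infty].$$

Every pair is $L$-admissible, so $M(L)=\|F-G\|_C$. If $\sigma\le r$, every $\sigma$-admissible pair has $x\in Q_r$, so $M(\sigma)=\mu$. We claim that

$$M(\sigma)\le3\,M\!\Big(\sigma-\frac{\sigma^3}{16L^2}\Big),\qquad0<\sigma\le L.\tag{4.8}$$

Let $(x,w)$ be $\sigma$-admissible, and take $y$ and $\delta$ from Proposition 4.4. If $\theta(y)=0$, then $y\in Q_r$ and $|h_w(x)|\le\mu$.

Otherwise, choose $w^*\in\Delta$ with $s_F(y,w^*)=\theta(y)$. Proposition 3.2 gives $s_G(y,w^*)=\theta(y)$, so $(y,w^*)$ is $(\sigma-\delta)$-admissible. Put $w'=(w+w^*)/2$. Both slopes are convex in the weight, so $(y,w')$ is $(\sigma-\delta/2)$-admissible. Since $h_w=2h_{w'}-h_{w^*}$, we obtain

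$$|h_w(x)|\le|h_w(y)|\le3M(\sigma-\delta/2).$$

This proves (4.8).

Now set $\sigma_0=L$ and $\sigma_{j+1}=\sigma_j-\sigma_j^3/(16L^2)$. The inequality $(1-a)^{-2}\ge1+2a$ gives $\sigma_{j+1}^{-2}\ge\sigma_j^{-2}+1/(8L^2)$. Hence $L^2/\sigma_j^2\ge1+j/8$. For $j=\lfloor8L^2/r^2\rfloor$ we have $\sigma_j\le r$, and (4.8) yields

$$\|F-G\|_C\le3^jM(\sigma_j)=3^j\mu.$$

*Lower bound.* Put $c=\rho^4/64$ and $N=cL^2/r^2$, with $\rho$ from Theorem 4.1. If $r\le cL$, then $N\ge1/c\ge\rho^{-2}$. Moreover, $2r/L=\rho^2/(4\sqrt N)$.

Multiply the two maps of Theorem 4.1 by $L/2$. The resulting maps belong to $\mathcal F_L(C)$ and have the same quasi weak Pareto sets. Since $Q_r(\frac L2F)=Q_{2r/L}(F)$, Theorem 4.1(ii) and (iii) give $K_{2,4}(L,r)\ge2^N$.

For $n>4$, embed $C$ in $\mathbb R^n$. For $m>2$, repeat the second objective. This only replaces the tolerance $\epsilon$ by $(\epsilon_1,\max_{i\ge2}\epsilon_i)$. □

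The example of Theorem 4.1 has curved objectives, a constraint, and a difference that vanishes to finite order. The following corollary gives situations in which such an example cannot exist.

**Corollary 4.5.** *Let $F,G\in\mathcal F_L(C)$ with $F\sim G$. Suppose that $Q_0\ne\emptyset$ and $F=G$ on $Q_0$. Then $F=G$ in each of the following cases:*

(i) *$\liminf_{r\downarrow0}3^{8L^2/r^2}\|F-G\|_{Q_r}=0$;*

(ii) *$C$ and the components of $F$ are polyhedral;*

(iii) *$C=\mathbb R^n$, and $F$ and $G$ are continuously differentiable.*

*Proof.* Case (i) follows from Theorem 4.2. In case (ii), there are only finitely many different sets $A_F(x)$, so $\theta$ takes finitely many values. Thus $Q_r=Q_0$ for small $r>0$, and (i) applies.

In case (iii), let $x\notin Q_0$. By Proposition 3.2, $\|\nabla f_w(x)\|=\|\nabla g_w(x)\|$ for all $w\in\Delta$ near a minimizer of $s_F(x,\cdot)$. The two Gram forms therefore agree on an open cone, so they are equal. In the interior of $Q_0$, the Jacobians themselves agree. By continuity, $\|\nabla f_i\|=\|\nabla g_i\|$ on $\mathbb R^n$ for every $i$. By Proposition 2.2, $F-G$ is constant, and it vanishes on $Q_0$. □

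**Remark 4.6.** No estimate of the form (1.2) holds in the whole locally Lipschitz class considered in [2]. Let $C=[0,3]$, and let $\varphi$ be smooth with $\varphi(0)=-5$, $\varphi(1)=5$ and $|\varphi|\le1$ on $[2,3]$. Put $F(x)=(x+\varphi(x),\,x-\varphi(x))$. Then $x\notin Q_\epsilon(F)$ exactly when some $y<x$ satisfies

$$\epsilon_1-1<\frac{\varphi(x)-\varphi(y)}{x-y}<1-\epsilon_2 .$$

For $x>2$, this quotient takes every value in $[-1,1]$ as $y$ runs through $[0,1]$. So the condition reduces to $\epsilon_1+\epsilon_2<2$. Changing $\varphi$ on $(2,3)$, while keeping $|\varphi|\le1$ there, therefore changes none of the sets $Q_\epsilon$. It also changes no value of $F$ on $Q_r$ for $r<1$, because $Q_r\subset[0,2]$.

## 5. Conclusion

For one convex objective that is bounded below, the quasi minimizers determine the function up to a constant [14, 15]. For two convex objectives, we showed that the quasi weak Pareto solutions used by Amir and Petrot [2] do not determine the problem, even together with all values on the weak Pareto set. For convex, $L$-Lipschitz objectives that are bounded below, an error in the values on $Q_r$ is amplified in the worst case by $\exp(\Theta(L^2/r^2))$ as $r/L\to0$, provided $m\ge2$ and $n\ge4$.

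Our lower bound uses a different pair of problems for each $r$. We do not know whether a single pair can agree to infinite order on $Q_0$ without being equal. We also leave open the dimensions $n=2,3$, uniqueness for nonsmooth unconstrained convex problems, and the validity of (1.2) for quasiconvex objectives.
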